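# Changing the Bregman Function: A Halpern Criterion for Quasi-Nonexpansiveness at a Uniformly Attracting Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the constants $k_n$ of a Bregman asymptotically quasi-nonexpansive mapping can be removed by changing the Legendre function. Let $T$ be a uniformly continuous self-mapping of a bounded closed convex set in a superreflexive space, and let its iterates converge uniformly to a point $p$. We prove that a suitable function exists if and only if one exists near $p$ and Halpern's iteration anchored at $p$ converges uniformly over all starting points and parameters. If the function may have a corner at $p$, the second condition alone is necessary and sufficient. The result holds for uniformly equicontinuous families whose products converge uniformly to $p$, and in that form it characterizes superreflexivity. For larger fixed point sets we give a sufficient condition.

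## 1. Introduction

Let $E$ be a real reflexive Banach space and $K$ a nonempty closed convex subset of $E$. A Gâteaux differentiable convex function $f:E\to\mathbb R$ has the Bregman distance
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle. \tag{1}$$
A mapping $T:K\to K$ with nonempty fixed point set $F(T)$ is *Bregman quasi-nonexpansive* for $f$ if
$$D_f(p,Tx)\le D_f(p,x),\qquad p\in F(T),\ x\in K. \tag{2}$$

In 2010, Reich and Sabach [1] proved strong convergence of hybrid schemes for Bregman strongly nonexpansive mappings, which satisfy (2). Wang and Kang [2] then enlarged the class in the manner of Goebel and Kirk [3]. They call $T$ *Bregman asymptotically quasi-nonexpansive* for $f$ if there are constants $k_n\ge1$ with $k_n\to1$ and
$$D_f(p,T^nx)\le k_nD_f(p,x),\qquad p\in F(T),\ x\in K,\ n\ge1. \tag{3}$$
Their convergence theorem treats mappings that have closed graph and are uniformly asymptotically regular, that is, $\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0$. Their $f$ is a coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. We call such a function *admissible*.

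In these papers, and in later ones such as [4, 5], $f$ is fixed in advance. But $f$ is not part of the fixed point problem. So if $T$ satisfies (3) for one admissible function, when does it satisfy (2) for another?

The closest results we know concern other ways of measuring distance. Meyers [6] changed the metric to turn a mapping with an attracting fixed point into a contraction. Rota and Strang [7] changed the norm for bounded semigroups of linear operators. Kellett and Teel [8] constructed smooth Lyapunov functions for robustly stable difference inclusions. For nonlinear mappings, these constructions do not produce a function of the form $D_h(p,\cdot)$ with $h$ convex.

In this paper, we answer the question when $K$ is bounded, $T$ is uniformly continuous and $T^n\to p$ uniformly. (For compact $K$ and $F(T)=\{p\}$, these assumptions follow from those of [2].) The only global obstruction is the behavior of Halpern's iteration [9] anchored at the fixed point,
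$$x_{n+1}=\alpha_np+(1-\alpha_n)Tx_n, \tag{4}$$
with *arbitrary* $\alpha_n\in[0,1]$. Theorem 7 shows that (2) holds for some admissible function exactly when it holds for one near $p$ and (4) converges uniformly. Under the local condition, (3) needs no further global condition (Corollary 8).

For general fixed point sets we prove a sufficient condition (Theorem 10). It implies that, on a compact interval, every mapping covered by the theorem of [2] satisfies (2) for some admissible function. In the plane this fails for a polynomial mapping. Finally, the version of our criterion for families characterizes superreflexivity (Theorem 12).

The proof rests on the following observation. Adding a norm centered at $p$ to $h$ does not change $D_h(p,\cdot)$, but it adds convexity transversally to the rays from $p$. This lets us use invariant sets that are only star-shaped. To do so in infinite dimensions, we adapt Cepedello Boiso's approximation by differences of convex functions [10].

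## 2. Preliminaries

Write $B$ and $S$ for the closed unit ball and the unit sphere of $E$, and put $s_+=\max\{s,0\}$. We use (1) for nonconvex differentiable functions too. The expression $D_h$ is linear in $h$ and vanishes for affine $h$.

A differentiable convex function $h:E\to\mathbb R$ is admissible exactly when the following hold.

- (F1) $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
- (F2) $\nabla h$ is uniformly continuous on bounded sets.
- (F3) For bounded sequences, $D_h(y_n,x_n)\to0$ implies $\|y_n-x_n\|\to0$.

Indeed, (F3) restates total convexity on bounded sets. Condition (F2) amounts to boundedness and uniform Fréchet differentiability on bounded sets (see [11]). The three conditions together imply the Legendre property.

We call a convex function $h$ *admissible off $p$* if it is bounded on bounded sets, satisfies (F1) and (F3), and satisfies (F2) on bounded sets at positive distance from $p$. In this case $\nabla h(p)$ denotes a fixed subgradient.

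Admissible functions exist only in superreflexive spaces [12]. Such a space has an equivalent norm that is uniformly convex and uniformly smooth [13, 14]. Except in Lemma 6 and Theorem 12, we assume that $E$ carries such a norm. Then, for proper convex $\varphi\ge0$ and $\lambda>0$, the convex function
$$x\mapsto\inf_{y}\{\varphi(y)+\lambda^2\|x-y\|^2\} \tag{5}$$
satisfies (F2). The reason is that its symmetric second differences on a bounded set are dominated by those of $\lambda^2\|\cdot\|^2$ on a bounded set.

Let $K$ be bounded, closed and convex, and let $p\in K$. Let $\mathcal T$ be a nonempty uniformly equicontinuous family of self-mappings of $K$. A *Halpern orbit* is a sequence with $x_0\in K$ and $x_{n+1}\in[p,T_nx_n]$, where $T_n\in\mathcal T$. We consider four conditions.

- **(A)** $T_n\cdots T_1x\to p$, uniformly over $x\in K$ and $T_i\in\mathcal T$.
- **(H)** $x_n\to p$, uniformly over all Halpern orbits.
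- **(L)** There are an admissible $f$ and $r_0>0$ such that $D_f(p,Tx)\le D_f(p,x)$ for all $T\in\mathcal T$ and $x\in K\cap(p+r_0B)$.
- **(L′)** There are arbitrarily small closed convex neighborhoods $Q$ of $0$, each with a $\theta\in(0,1)$, such that $T(K\cap(p+Q))\subset p+\theta Q$ for all $T\in\mathcal T$.

Condition (H) implies (A), and (A) implies $F(T)=\{p\}$ for every $T\in\mathcal T$. For the rest of this section, $p=0$ and every $T\in\mathcal T$ fixes $0$.

A *gauge* is a positively homogeneous function that is uniformly continuous, bounded and bounded away from zero on $S$, with positive values there. It is *smooth* if it is differentiable off $0$ and its gradient is bounded and uniformly continuous on $S$. A smooth convex gauge $\Gamma$ is *regular* if, for each $d>0$,
$$\inf\{D_\Gamma(y,x):x,y\in S,\ \|x-y\|\ge d\}>0. \tag{6}$$
Note that $D_\Gamma(y,x)=\Gamma(y)-\langle\nabla\Gamma(x),y\rangle$. The norm is a regular gauge.

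**Lemma 1.** *Let $h$ be admissible off $0$, and put $V=D_h(0,\cdot)$. Then*
$$V(\lambda x)+D_h(\lambda x,x)\le V(x),\qquad 0\le\lambda\le1. \tag{7}$$
*Moreover, $V$ is uniformly continuous on bounded sets, and $\inf_{\|x\|\ge d}V(x)>0$ for each $d>0$.*

*Proof.* The right side of (7) minus the left side equals $\lambda\langle\nabla h(x)-\nabla h(\lambda x),x\rangle$, which is nonnegative. Uniform continuity follows from (F2) away from $0$ and from $0\le V(x)\le\mathrm{const}\cdot\|x\|$ near $0$. The last assertion follows from (F3) and (7). ∎

**Lemma 2.** *Let $W:E\to\mathbb R$ be uniformly continuous on bounded sets. Suppose that, for all $0<d\le R$,*
$$\inf\{W(tx)-W(sx):x\in S,\ 0\le s\le t-d,\ t\le R\}>0. \tag{8}$$
*Let $J\subset(W(0),\infty)$ be a compact interval such that $\{W\le\max J\}$ is bounded. Then for each $c\in J$ there is a gauge $\gamma_c$ with $\{\gamma_c\le1\}=\{W\le c\}$ and $\{\gamma_c=1\}=\{W=c\}$. The map $(c,x)\mapsto\gamma_c(x)$ is uniformly continuous on $J\times S$.*

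*Proof.* For $(c,x)\in J\times S$ there is a unique $t=t(c,x)$ with $W(tx)=c$. These numbers lie in a compact subinterval of $(0,\infty)$. If $(c',x')$ is close to $(c,x)$, then $W(tx')$ is close to $c'=W(t(c',x')x')$. By (8), $t(c',x')$ is close to $t$, and all these estimates are uniform. Put $\gamma_c(x)=1/t(c,x)$ on $S$. ∎

**Lemma 3.** *(i) Every convex gauge is a uniform limit on $S$ of regular gauges.*

*(ii) Let $\Gamma$ be a regular gauge. Every gauge $\gamma^0$ is a uniform limit on $S$ of smooth gauges $\gamma$ for which $\gamma+M\Gamma$ is convex for some $M=M(\gamma)>0$.*

*Proof.* (i) Let $u$ be a convex gauge with Lipschitz constant $L$, and put
$$u_\lambda(x)=\inf_y\big(u(y)^2+\lambda^2\|x-y\|^2\big)^{1/2}.$$
This function is sublinear. By the Cauchy–Schwarz inequality, $(1+L^2/\lambda^2)^{-1/2}u\le u_\lambda\le u$. Since $u_\lambda^2$ has the form (5), $u_\lambda$ is a smooth gauge. Hence $u_\lambda+\lambda^{-1}\|\cdot\|$ is regular, and it tends to $u$ uniformly on $S$ as $\lambda\to\infty$.

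(ii) Put $q=\gamma^0/\Gamma$ on $S$, and define the sublinear function
$$u(x)=\sup_{z\in S}\,(q(z)+M)\langle\nabla\Gamma(z),x\rangle.$$
For $x\in S$ we have $\langle\nabla\Gamma(z),x\rangle=\Gamma(x)-D_\Gamma(x,z)$. Taking $z=x$ for the lower bound, we get
$$\gamma^0(x)\le u(x)-M\Gamma(x)\le\sup_{z\in S}\{q(z)\Gamma(x)-MD_\Gamma(x,z)\}.$$
By (6) and the uniform continuity and boundedness of $q$, the right side tends to $\gamma^0(x)$ uniformly on $S$ as $M\to\infty$. Fix a large $M$, approximate $u$ by a regular gauge $\tilde u$ using (i), and take $\gamma=\tilde u-M\Gamma$. ∎

Call a function $h$ *compatible* if $D_h(0,Tx)\le D_h(0,x)$ for all $T\in\mathcal T$ and $x\in K$. Nonnegative combinations of compatible functions are compatible.

For $0<\varepsilon<1/4$, define the convex $C^1$ function
$$\rho(s)=\begin{cases}0,&s\le1-2\varepsilon,\\ (s-1+2\varepsilon)^2/(8\varepsilon),&|s-1|\le2\varepsilon,\\ s-1,&s\ge1+2\varepsilon.\end{cases}$$
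For a smooth gauge $\gamma$, the gradient of $\rho\circ\gamma$ is bounded and uniformly continuous on $E$. Also,
$$D_{\rho\circ\gamma}(0,x)=\chi(\gamma(x)),\qquad \chi(s)=s\rho'(s)-\rho(s). \tag{9}$$
The function $\chi$ is $0$ up to $1-2\varepsilon$, is $1$ from $1+2\varepsilon$ on, and increases strictly in between. Therefore $\rho\circ\gamma$ is compatible whenever
$$x\in K,\ \gamma(x)\le1+2\varepsilon\quad\Longrightarrow\quad\gamma(Tx)\le1-2\varepsilon\ \text{ for all }T\in\mathcal T. \tag{10}$$

A *cap of radius $r$* is a compatible convex function $\beta$ with two properties. Its gradient is bounded and uniformly continuous on $E$, and $\beta-\Gamma$ is constant on $\{\|x\|\ge r\}$ for some regular gauge $\Gamma$.

**Lemma 4.** *If (L) or (L′) holds, there are caps of every positive radius.*

*Proof.* Suppose first that (L′) holds, and take $Q$ inside the open ball of radius $r$. Let $u$ be the Minkowski functional of $Q$. Choose $\varepsilon$ small and a regular gauge $\Gamma$ close to $u/\sqrt\theta$. Then $\Gamma$ satisfies (10), and $\Gamma\ge1+2\varepsilon$ outside $Q$. Thus $\rho\circ\Gamma$ is a cap of radius $r$.

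Now suppose that (L) holds. Subtract an affine function so that $f(0)=0$ and $\nabla f(0)=0$, and put $V=D_f(0,\cdot)$. Choose $c>0$ so that $\{V\le c\}$ lies in the open ball of radius $\min\{r,r_0\}$. By (7) and (F3), Lemma 2 applies to $V$ with $J=\{c\}$. Put $\pi x=x/\gamma_c(x)$ for $x\ne0$.

The tangent function of $f$ at $z$ is $\ell_z(x)=\langle\nabla f(z),x\rangle-V(z)$. Define
$$\beta(x)=\sup_{V(z)\le c}\ell_z(x),\qquad\Gamma(x)=\sup_{V(z)\le c}\langle\nabla f(z),x\rangle.$$
If $V(w)=c$ and $V(z)\le c$, then
$$\langle\nabla f(z),w\rangle\le f(w)+V(z)\le f(w)+c=\langle\nabla f(w),w\rangle.$$
So the supremum defining $\Gamma(x)$ is attained at $z=\pi x$, and $\Gamma(w)=f(w)+c\ge c$.

If $V(x)\le c$, then $\beta(x)=f(x)$, attained at $z=x$. If $x=(1+s)w$ with $V(w)=c$ and $s\ge0$, then
$$\ell_z(x)=\ell_z(w)+s\langle\nabla f(z),w\rangle\le f(w)+s\Gamma(w)=\Gamma(x)-c,$$
with equality at $z=w$. Hence $\beta=\Gamma-c$ on $\{V\ge c\}$.

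It follows that $x\mapsto\nabla f(x/\max\{1,\gamma_c(x)\})$ is a bounded, uniformly continuous selection of $\partial\beta$. It is therefore the gradient of $\beta$. In the same way, $\nabla\Gamma=\nabla f\circ\pi$. For $w,w'\in\{V=c\}$ we get $D_\Gamma(w',w)=D_f(w',w)$, so $\Gamma$ is regular by (F3). Finally,
$$D_\beta(0,x)=\min\{V(x),c\}, \tag{11}$$
and (L) shows that $\beta$ is compatible. ∎

The next lemma turns (H) into a supply of strictly invariant star-shaped sets. The weighted supremum in its proof is a standard device of converse Lyapunov theory.

**Lemma 5.** *Assume (H), and let $k\ge1$. There are $\varepsilon\in(0,1/4)$ and gauges $\gamma^0_1,\dots,\gamma^0_m$ with the following properties.*

*(a) If $x\in K$ and $\gamma^0_j(x)\le1+3\varepsilon$, then $\gamma^0_j(Tx)\le1-3\varepsilon$ for all $T\in\mathcal T$.*

*(b) If $1/k\le\|x\|\le k$, then $|\gamma^0_j(x)-1|\le\varepsilon/2$ for some $j$.*

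*(c) $\{\gamma^0_1\le1\}\subset k^{-1}B$.*

*Proof.* Put $\theta_n=2-2^{-n}$. For $x\in K$, let $U(x)$ be the supremum of $\theta_n\|x_n\|$ over all $n\ge0$ and all Halpern orbits with $x_0\in[0,x]$. Then $U$ is bounded and nondecreasing along rays, with $U(0)=0$ and $U(x)\ge\|x\|$. It is also uniformly continuous. Indeed, the terms with large $n$ are uniformly small by (H), and for fixed $n$ the maps $x\mapsto x_n$ are uniformly equicontinuous.

Choose $N$ so that $2\|x_n\|\le1/(2k)$ for $n>N$ on every orbit, and put $q=\max_{n\le N}\theta_n/\theta_{n+1}<1$. An orbit starting in $[0,Tx]$ is the tail of an orbit starting at $x$. Hence
$$U(Tx)\le\max\{1/(2k),\,qU(x)\}. \tag{12}$$

Put $\delta=(1-q)/(4k)$. For $x\in E$, define
$$W(x)=\eta\|x\|+\max\Big\{\|x\|,\ \sup_{z\in K}\big(U(z)-L\operatorname{dist}(z,[0,x])\big)\Big\}.$$
For large $L$ and small $\eta>0$, we have $U\le W\le U+\delta$ on $K$. This uses the inclusion $[0,x]\subset K$ and the fact that $U$ is bounded, uniformly continuous and nondecreasing along rays. The function $W$ is Lipschitz, satisfies $W\ge\|\cdot\|$, and satisfies (8) because of the term $\eta\|x\|$. Also $W(0)\le\delta<1/k$. By (12), for $c\ge1/k$,
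$$x\in K,\ W(x)\le c+\delta\quad\Longrightarrow\quad W(Tx)\le c-\delta. \tag{13}$$

Apply Lemma 2 with $J=[1/k,\sup_{kB}W]$. Since $W$ is Lipschitz and has bounded sublevel sets, a small enough $\varepsilon$ gives, for all $c\in J$,
$$\{\gamma_c\le1+3\varepsilon\}\subset\{W\le c+\delta\},\qquad\{W\le c-\delta\}\subset\{\gamma_c\le1-3\varepsilon\}.$$
Thus every $\gamma_c$ satisfies (a), by (13). If $1/k\le\|x\|\le k$, then $c=W(x)$ lies in $J$ and $\gamma_c(x)=1$. A sufficiently fine finite net of $J$, starting with $c=1/k$, therefore gives (b) and (c). ∎

We close the section with the result needed for Theorem 12.

**Lemma 6** (see [10]). *A Banach space is superreflexive if and only if every Lipschitz real function on it can be approximated, uniformly on bounded sets, by differences of convex functions that are bounded on bounded sets.*

## 3. Main Results

**Theorem 7.** *Let $K$ be a bounded closed convex subset of a superreflexive space $E$, and let $p\in K$. Let $\mathcal T$ be a uniformly equicontinuous family of self-mappings of $K$ that satisfies (A).*

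*(i) The members of $\mathcal T$ are Bregman quasi-nonexpansive for a common admissible function if and only if (H) and (L) hold. Conditions (H) and (L′) are also sufficient.*

*(ii) They are Bregman quasi-nonexpansive for a common function admissible off $p$ if and only if (H) holds.*

*In both cases the function $h$ can be chosen so that, for every $d>0$,*
$$\inf\{D_h(p,x)-D_h(p,Tx):T\in\mathcal T,\ x\in K,\ \|x-p\|\ge d\}>0. \tag{14}$$

*Proof.* Translate so that $p=0$.

*Necessity.* The necessity of (L) in (i) is clear. Let $h$ be compatible and admissible off $0$, and put $V=D_h(0,\cdot)$. We prove (H).

Fix $\tau>0$. By Lemma 1, there is $d>0$ such that $\|x\|\le d$ and $V(y)\le V(x)$ imply $\|y\|<\tau$. By (A) and uniform equicontinuity, there are $N$ and $\eta>0$ with this property: if $x_0,\dots,x_N\in K$ and $\|x_{n+1}-T_nx_n\|\le\eta$ for all $n<N$, then $\|x_N\|\le d$.

Along a Halpern orbit, (7) gives
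$$V(x_{n+1})+D_h(x_{n+1},T_nx_n)\le V(T_nx_n)\le V(x_n).$$
Since $V$ is bounded on $K$, (F3) shows that $\|x_{n+1}-T_nx_n\|>\eta$ for at most $m$ indices, where $m$ does not depend on the orbit. Among the first $(m+1)N$ steps there are thus $N$ consecutive steps with none of these indices. As $V(x_n)$ is nonincreasing, $\|x_n\|<\tau$ for all $n\ge(m+1)N$. This is (H).

*Construction for one annulus.* Assume (H), together with (L) or (L′). Fix $k\ge1$, and take $\varepsilon$ and $\gamma^0_1,\dots,\gamma^0_m$ from Lemma 5. Choose $r<1/k$ so that every $\gamma^0_j\le1/4$ on $2rB$. Lemma 4 gives a cap $\beta$ of radius $r$, with regular gauge $\Gamma$.

By Lemma 3(ii), there are $M>0$ and smooth gauges $\gamma_j$ such that each $\gamma_j+M\Gamma$ is convex. We take $\gamma_j$ so close to $\gamma^0_j$ that it satisfies (10), that $\gamma_j\le1/2$ on $2rB$, and that
$$1/k\le\|x\|\le k\quad\Longrightarrow\quad|\gamma_j(x)-1|\le\varepsilon\ \text{ for some }j. \tag{15}$$

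The function $\rho\circ\gamma_j+M\beta$ is compatible, and we claim that it is convex. On $\{\|x\|<2r\}$ it equals $M\beta$. On $\{\|x\|>r\}$ it differs by a constant from
$$\rho\circ\gamma_j+M\Gamma=\sup_{0\le a\le1}\big\{a(\gamma_j+M\Gamma)+(1-a)M\Gamma-\rho^*(a)\big\},$$
where $\rho^*$ is the conjugate of $\rho$. This supremum is convex on $E$. So the function is convex near every point, and hence convex.

Put
$$h_k=\beta+\sum_{j=1}^m(\rho\circ\gamma_j+M\beta). \tag{16}$$
This function is convex and compatible, and its gradient is bounded and uniformly continuous. For $x\in K$ with $1/k\le\|x\|\le k$, formulas (9), (10) and (15) give
$$D_{h_k}(0,x)-D_{h_k}(0,Tx)\ge\chi(1-\varepsilon)>0. \tag{17}$$

*Summation.* Let $L_k>0$ be a Lipschitz constant of $h_k$, and choose $R>0$ with $K\subset RB$. Define
$$h(x)=\sum_{k\ge1}\frac{h_k(x)-h_k(0)}{2^kL_k}+(\|x\|-R)_+^2. \tag{18}$$
The series is Lipschitz, and the series of gradients converges uniformly. Hence $h$ is convex and satisfies (F1) and (F2). The last term and its gradient vanish on $K$, so $h$ is compatible. Inequality (17) gives (14).

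*Total convexity.* Suppose that (F3) fails. Then there are bounded sequences with $D_h(y_n,x_n)\to0$ and $\|y_n-x_n\|\ge4d>0$. Passing to a subsegment with the same orientation does not increase the Bregman distance. So we may assume that $\|y_n-x_n\|=d$ and that $[x_n,y_n]$ lies in $\{1/k\le\|x\|\le k\}$ for a fixed $k$. We use the notation of (16) for this $k$.

All summands in (16) and (18) are convex. Therefore $D_{h_k}(y_n,x_n)\to0$ and $D_\Gamma(y_n,x_n)=D_\beta(y_n,x_n)\to0$. By (6), $y_n-\lambda_nx_n\to0$, where $\lambda_n=\|y_n\|/\|x_n\|$. Consequently $|\lambda_n-1|\ge d/(2k)$ for large $n$, and $D_{h_k}(\lambda_nx_n,x_n)\to0$.

On the other hand, $\beta$ is affine on $[x_n,\lambda_nx_n]$, so
$$D_{h_k}(\lambda_nx_n,x_n)=\sum_jD_\rho\big(\lambda_n\gamma_j(x_n),\gamma_j(x_n)\big).$$
Take the index $j$ given by (15) for $x_n$. Within distance $\varepsilon$ of $\gamma_j(x_n)$ we have $\rho''=1/(4\varepsilon)$. That term is therefore at least $\min\{\varepsilon,d/(4k)\}^2/(8\varepsilon)$, a contradiction. Thus $h$ is admissible, and (i) is proved.

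*Sufficiency in (ii).* Assume only (H), and repeat the construction with $\beta=\Gamma=\|\cdot\|$. This $\beta$ is compatible because $D_\beta(0,\cdot)=0$. It has all the properties of a cap except smoothness at $0$, and its gradient is uniformly continuous outside every ball about $0$. The resulting $h$ is therefore admissible off $0$ and satisfies (14). ∎

The first corollary shows that the asymptotic class does not see condition (H).

**Corollary 8.** *Let $E$ and $K$ be as in Theorem 7, and let $\mathcal T=\{T\}$ satisfy (A) and (L), with $T$ uniformly continuous. For every $\tau>0$, there is an admissible function for which (3) holds with $k_n\le1+\tau$ for all $n$ and $k_n=1$ for all large $n$. One can achieve $k_n=1$ for all $n$ if and only if (H) holds.*

*Proof.* Let $p=0$, and take $f,V,c,\beta$ from the second part of the proof of Lemma 4. For $\eta>0$, the function $h=\beta+\eta f$ is admissible. By (11),
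$$D_h(0,\cdot)=\min\{V,c\}+\eta V.$$
If $V(x)\le c$, then $V(T^nx)\le V(x)$ for all $n$. If $V(x)>c$, then
$$D_h(0,T^nx)\le\big(1+\eta c^{-1}\sup\nolimits_KV\big)D_h(0,x).$$
For large $n$ we have $V\le c$ on $T^n(K)$, so the factor can then be dropped. Now take $\eta$ small. The last assertion is Theorem 7(i). ∎

For compact sets and mappings with a contracting derivative, the criterion becomes simpler.

**Corollary 9.** *Let $K$ be a compact convex subset of a superreflexive space. Let $T:K\to K$ be closed and uniformly asymptotically regular, with $F(T)=\{p\}$. Suppose that*
$$Tx=p+A(x-p)+o(\|x-p\|)$$
*for a bounded linear operator $A$ of spectral radius less than $1$. Then $T$ is Bregman quasi-nonexpansive for some admissible function if and only if every sequence (4), with $x_0\in K$ and $\alpha_n\in[0,1]$, converges to $p$.*

*Proof.* A closed self-mapping of a compact set is uniformly continuous. Uniform asymptotic regularity says that $\|Tx-x\|$ is uniformly small on $T^n(K)$, so compactness gives (A). In a suitable equivalent norm $\|A\|<1$, and the small balls $Q$ of that norm satisfy (L′).

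By Theorem 7, it remains to show that convergence of all orbits implies (H). An orbit that enters $p+Q$ stays there. Suppose that arbitrarily long initial pieces of orbits avoid $p+Q$. A diagonal argument then gives an orbit that never enters the interior of $p+Q$, which is impossible. ∎

For larger fixed point sets, we obtain a sufficient condition by using convex invariant sets.

**Theorem 10.** *Let $K$ be a bounded closed convex subset of a superreflexive space. Let $T:K\to K$ be uniformly continuous, with $F=F(T)\ne\emptyset$. Put $K_0=K$ and $K_{n+1}=\overline{\operatorname{conv}}\,T(K_n)$, and assume that*
$$\sup_{x\in K_n}\operatorname{dist}(x,F)\to0.$$
*Suppose that, for some admissible $f$ and some $r>0$, the inequality in (2) holds for all $p\in F$ and all $x\in K$ with $\operatorname{dist}(x,F)\le r$. Then $T$ is Bregman quasi-nonexpansive on $K$ for some admissible function.*

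*Proof.* Choose $N\ge1$ so that $K_N$ lies within $r/2$ of $F$, and put $\delta_N=r/4$. By uniform continuity, choose positive numbers $\delta_{N-1},\dots,\delta_0$ such that, for $x\in K$,
$$\operatorname{dist}(x,K_n)\le2\delta_n\quad\Longrightarrow\quad Tx\in B_{n+1}:=K_{n+1}+\delta_{n+1}B. \tag{19}$$

For $1\le n\le N$, put $\psi_n=\operatorname{dist}(\cdot,B_n)^2$. This function has the form (5). Let $p\in F$, so that $p\in B_n$. Then $D_{\psi_n}(p,\cdot)=0$ on $B_n$. Convexity of the distance function also gives $D_{\psi_n}(p,\cdot)\ge\psi_n$ everywhere.

Choose positive numbers $M_N,\dots,M_1$, in this order, so that
$$M_n\delta_n^2\ge\sup_{p,y\in K}\Big\{D_f(p,y)+\sum_{j>n}M_jD_{\psi_j}(p,y)\Big\}.$$
The function $h=f+\sum_{n=1}^NM_n\psi_n$ is admissible.

Let $x\in K$ and $p\in F$. Suppose first that $\operatorname{dist}(x,K_n)>2\delta_n$ for some $n\le N$, and take the least such $n$. Then $n\ge1$, and (19) gives $Tx\in B_j$ for $1\le j\le n$. Hence
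$$D_h(p,Tx)\le M_n\delta_n^2\le D_h(p,x).$$
If there is no such $n$, then $\operatorname{dist}(x,F)\le r$ and $Tx$ lies in every $B_j$. In this case
$$D_h(p,Tx)=D_f(p,Tx)\le D_f(p,x)\le D_h(p,x).\qquad∎$$

**Corollary 11.** *Let $K\subset\mathbb R$ be a compact interval. Let $T:K\to K$ be closed, uniformly asymptotically regular and Bregman asymptotically quasi-nonexpansive for an admissible $f$. Then $T$ is Bregman quasi-nonexpansive for some admissible function.*

*Proof.* The mapping $T$ is continuous, so the sets $K_n=T^n(K)$ are nested compact intervals. By uniform asymptotic regularity they shrink to $F(T)$, which is therefore an interval $[a,b]$.

Suppose that $a=b$, and translate this point to $0$. Every Halpern orbit has $x_n\in K_n$, so (H) holds. The sets $\{\gamma_1^0\le1\}$ of Lemma 5 are intervals, so (L′) holds. Apply Theorem 7.

Suppose that $a<b$, and let $x\in K$ lie slightly to the right of $b$. Then $Tx>a$ by continuity. Also $Tx<x$, since otherwise there would be a fixed point in $[x,\max K]$. If $Tx\ge b$, the inequality in (2) follows from (7), centered at each $p\in[a,b]$. If $Tx<b$, then $T^nx=Tx$ for all $n\ge1$, and it follows from (3) on letting $n\to\infty$. Points slightly to the left of $a$ are treated in the same way. Apply Theorem 10. ∎

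Every reflexive space carries Legendre functions, so one might hope to extend Theorem 7 by asking less of $h$. The next theorem rules this out for strictly convex functions that are bounded on bounded sets.

**Theorem 12.** *For a Banach space $E$, the following are equivalent.*

*(a) $E$ is superreflexive.*

*(b) Let $\mathcal T$ be any equi-Lipschitz family of self-mappings of a closed ball about $0$ that vanish on a common neighborhood of $0$ and satisfy (H) with $p=0$. Then its members are Bregman quasi-nonexpansive for a common strictly convex, Gâteaux differentiable function that is bounded on bounded sets.*

*Proof.* Theorem 7 shows that (a) implies (b). Assume (b). Fix a Lipschitz gauge $\gamma$ and $\varepsilon>0$, and let $K$ be a closed ball about $0$ containing $\{\gamma\le1+3\varepsilon\}$. With $\phi(s)=\min\{1,s_+/\varepsilon\}$, consider the mappings
$$T_ax=\phi(\gamma(x)-1)\,a\quad(\gamma(a)\le1),\qquad T'_bx=\phi(\gamma(x)-1-2\varepsilon)\,b\quad(\gamma(b)\le1+2\varepsilon).$$
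They are equi-Lipschitz and vanish on $\{\gamma\le1\}$. Every Halpern orbit has $\gamma(x_1)\le1+2\varepsilon$, $\gamma(x_2)\le1$ and $x_3=0$.

Take $h$ from (b), with $h(0)=0$, and put $V=D_h(0,\cdot)$. The computation behind (7) shows that $V$ increases strictly along rays. Fix $z$ with $\gamma(z)=1$, and put $c_i=V((1+i\varepsilon)z)$ for $i=1,2$.

Let $\gamma(x)=1$. Apply $T_x$ at $(1+\varepsilon)z$, and apply $T'_{(1+2\varepsilon)z}$ at $(1+3\varepsilon)x$. This gives
$$V(x)\le c_1<c_2\le V((1+3\varepsilon)x). \tag{20}$$

The functions $\Gamma_i(x)=\inf_{t>0}(h(tx)+c_i)/t$ are sublinear and bounded on bounded sets. The derivative in $t$ of the quotient is $(V(tx)-c_i)/t^2$. By (20), when $\gamma(x)=1$, both infima are attained in $[1,1+3\varepsilon]$. Therefore, by homogeneity,
$$\frac{\gamma}{1+3\varepsilon}\le\frac{\Gamma_2-\Gamma_1}{c_2-c_1}\le\gamma\quad\text{on }E. \tag{21}$$

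Now let $Y=\ker\sigma$, where $\sigma\in E^*$ and $\sigma(e)=1$. Let $\varphi:Y\to\mathbb R$ be Lipschitz, let $R>0$, and choose $C$ with $\varphi+C\ge1$ on $Y\cap RB$. Radial projection maps $e+(Y\cap RB)$ bi-Lipschitzly into $S$. By McShane extension and truncation on $S$, there is a Lipschitz gauge with $\gamma(e+y)=\varphi(y)+C$ for $y\in Y\cap RB$.

Restricting (21) to $e+Y$ approximates $\varphi$, uniformly on $Y\cap RB$, by differences of convex functions that are bounded on bounded sets. By Lemma 6, $Y$ is superreflexive, and hence so is $E$. ∎

The first two remarks below show that neither condition in Theorem 7(i) can be omitted. Both examples are Lipschitz, fix $0$ and have an iterate equal to $0$. So they are closed, are uniformly asymptotically regular, and satisfy (3) for $f=\frac12\|\cdot\|^2$.

**Remark 13.** Let $K=\{(u,v):0\le v\le u(2-u)\}$, and define
$$T(u,v)=(t,\,t(2-t)),\qquad t=2\big(u(2-u)-v\big)^2.$$
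This polynomial mapping sends $K$ into its upper boundary arc, and sends that arc to $0$. Thus $T^2=0$. Its derivative at $0$ vanishes, so (L) holds. But $T(1,0)=(2,0)$, so (4) with $\alpha_n=1/2$ is stationary at $(1,0)$. Hence $T$ is not Bregman quasi-nonexpansive for any admissible function, and Corollary 11 fails in the plane.

**Remark 14.** On $K=[0,1]^2$, define
$$T(u,v)=\Big(\min\big\{1,\ 3\,(2\min\{u,v\}-\max\{u,v\})_+\big\},\ (u-2v)_+\Big).$$
The range of $T$ lies in the two axes. For $0\le s\le1$,
$$T(s/3,s/3)=(s,0),\qquad T(s,0)=(0,s),\qquad T(0,s)=0.$$
So every Halpern orbit has $x_3=0$, and (H) holds.

Suppose that $h$ is admissible and compatible, with $h(0)=0$ and $\nabla h(0)=0$. Then
$$h(x)=\int_0^1D_h(0,sx)\,s^{-2}\,ds.$$
This gives $h(0,1)\le h(1,0)\le h(\frac13,\frac13)$, and convexity gives $h(\frac12,\frac12)\le h(\frac13,\frac13)$. That is impossible, since $h$ increases strictly along rays. Thus (L) fails, and the corner in Theorem 7(ii) cannot always be removed.

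Now multiply $T$ by a continuous function with values in $[0,1]$ that vanishes near $0$ and equals $1$ at $(\frac13,\frac13)$ and $(1,0)$. The new mapping satisfies (H) and (L), so it is Bregman quasi-nonexpansive for an admissible function. The same convexity argument shows that it is not quasi-nonexpansive for any norm. Changing the Bregman function therefore does strictly more than renorming.

**Remark 15.** By (14), any sequence in $K$ with $D_h(p,x_n)-D_h(p,Tx_n)\to0$ converges to $p$. So the admissible function in Theorem 7(i) makes each $T$ Bregman strongly nonexpansive in the sense of [1], with $p$ as its only asymptotic fixed point. Since $h$ depends on $p$, this compares classes of mappings and does not give an algorithm. We do not know an exact criterion when $F(T)$ has more than one point, nor a purely dynamical description of (L).
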